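# Limits on the convergence rate of continuous adaptive observers under parametric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a parametric constraint can accelerate adaptive observers for nonlinearly parameterized systems. Excitation obeys a power law with exponent $k\ge1$, and disturbances are absent. An observer is any deterministic finite-dimensional system with continuous dynamics, designed with full knowledge of the model. For every feasible set and every fixed, sufficiently large observer order, a local packing number of the set gives the exponent of the optimal worst-case settling time. If $k>1$ and the set is regular of dimension $d>0$, an explicit observer has error $O(t^{-1/(d(k-1))})$, with a logarithmic loss for plants of order above one. Conversely, for any prescribed factor tending to infinity, there is one plant on which every observer, of any order, fails along some trajectory to improve this rate by that factor.

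**Keywords:** adaptive observers, nonlinear parametrization, parametric constraints, convergence rate, lower bounds.

## 1. Introduction

For systems in adaptive observer canonical form, persistent excitation gives exponentially convergent estimates (Bastin and Gevers, 1988; Marino and Tomei, 1995). General nonlinear parametrizations can be handled by adding a search over the parameters (Tyukin et al., 2013). Tyukin, Rogachev and Nijmeijer (2014) extended this design to parameters satisfying a Lipschitz constraint $\pi=0$. Their theorem gives no rate, but in their simulations the constraint shortened the transient. We ask how large this gain can be, for their observer or any other.

Consider, for example,
$$\dot y=\phi(t,\lambda,u),\qquad \pi(\lambda)=0,$$
where a parameter error of size $s$ changes the right-hand side by at least $s^2$ somewhere in each time window. Suppose that the feasible set has dimension $d$ and that $\lambda$ is known to within $2\varepsilon$. To halve the error, a search looks for a residual of size $\varepsilon^2$, and so tries about $\varepsilon^{-d}$ candidates. An observer need not search, however. It knows $\phi$, its states are real numbers of unlimited precision, and one window of data determines $\lambda$ exactly.

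We show that this freedom does not improve the exponent. On suitable plants, a continuous observer with $q$ states can be prevented from discarding more than $40q$ candidates per unit time. Together with a matching observer, this identifies the settling-time exponent for every constraint under power-law excitation (Theorems 1 and 3). For regular feasible sets and excitation exponent $k>1$, we also obtain slow convergence along a single trajectory (Theorem 2). Giving up uniformity of convergence therefore does not remove the obstruction.

The closest observer results, besides those above, are the supervisory schemes of Chong et al. (2015) and Meijer et al. (2021). They give sufficient conditions for convergence, and our upper bound uses their idea of zooming in. The count of candidates above is familiar from global optimization (Munos, 2011). Memory–time lower bounds for learning, such as that of Raz (2016), count bits and do not apply to real states. The Borsuk–Ulam theorem has been used to bound the dimension of continuous encodings (DeVore et al., 1989) and of continuous streaming algorithms (Andersson and Yehudayoff, 2025). Here a fixed dimension suffices for convergence, and the quantity to be bounded is time. The difficulty is to hide the parameter from the observer while every window remains fully exciting.

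Section 2 states the problem, and Section 3 defines the observer. Section 4 contains the results, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Problem Formulation

We write $\|\cdot\|$ for the maximum norm, $\mathcal B(c,R)$ for its closed balls, $[N]=\{1,\dots,N\}$ and $s_+=\max(s,0)$. A set is $s$-separated if its points are at distance at least $s$ from each other.

The plants are those of Tyukin et al. (2014), without disturbance and with all parameters collected in $\lambda$:
$$\dot x=Ax+g(t,\lambda,y,u),\qquad y=x_1,\qquad A=\begin{pmatrix}0&I_{n-1}\\0&0\end{pmatrix}.\tag{1}$$
The parameter belongs to the feasible set
$$F=\{\lambda\in\Omega:\pi(\lambda)=0\},\qquad\Omega=[0,1]^p.$$
Since $\pi$ is only required to be Lipschitz, $F$ may be any nonempty compact subset of $\Omega$. Let $\mathcal G_L$ be the class of $C^1$ functions $g$ that are bounded by $L$, together with their first partial derivatives, on $\mathbb R\times\Omega\times[-1,1]^2$.

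Fix $b\in\mathbb R^{n-1}$ such that $s^{n-1}+b_1s^{n-2}+\dots+b_{n-1}$ is Hurwitz, and put
$$B=\begin{pmatrix}1\\b\end{pmatrix},\qquad G=(-b\ \ I_{n-1}),\qquad\Lambda=\left(-b\ \ \begin{matrix}I_{n-2}\\0\end{matrix}\right).$$
Along a trajectory, let $\Delta g(t)=g(t,\lambda',y,u)-g(t,\lambda'',y,u)$ and
$$\eta(t,\lambda',\lambda'')=\Delta g_1+v_1,\qquad\dot v=\Lambda v+G\Delta g,\quad v(0)=0.$$
For $n=1$, all terms involving vectors of dimension $n-1$ are omitted. Fix $k\ge1$ and $\mu\in(0,1]$, and let $\beta(s)=\mu s^k$.

**Definition 1.** An experiment $(\lambda,x(0),u)$, with $\lambda\in F$ and $u\in C^1$, is *admissible* if $\|x\|,|u|,|\dot u|\le1$ for all $t\ge0$ and
$$\max_{t'\in[t,t+2]}|\eta(t',\lambda',\lambda'')|\ge\beta(\|\lambda'-\lambda''\|)\quad\text{for all }t\ge0,\ \lambda',\lambda''\in\Omega.\tag{2}$$

This is the weak nonlinear persistency of excitation of Tyukin et al. (2014), in the identifiable case.

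An *observer of order $q$* is a system
$$\dot z=f(t,y,u,z),\qquad z(0)=z_0\in\mathbb R^q,\qquad\hat\lambda=H(t,z).\tag{3}$$
On each interval between consecutive integer times, $f$ is continuous. Forward solutions exist and are unique for all initial data and all continuous $y,u$. At integer times, $f$ may switch and $z$ may be reset by a prescribed continuous map. The output map $H$ is arbitrary.

These assumptions imply continuous dependence of solutions on initial states and parameters (Hartman, 1964, Chapter II). They cover the observer of Tyukin et al. (2014).

The *settling time* of an observer is the infimum of those $T\ge0$ for which $\|\hat\lambda(t)-\lambda\|\le\varepsilon$ for all $t\ge T$ in all admissible experiments. We study
$$T_F(q,\varepsilon)=\sup_{g\in\mathcal G_L}\ \inf_{\text{observers of order}\le q}\ (\text{settling time}).$$
The observer may thus depend on $g$, $F$ and $\varepsilon$.

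**Definition 2.** Let $\mathcal R=\{2^{-3},2^{-4},\dots\}$. For $R\in\mathcal R$, let $P(c,R)$ be the largest size of a $\beta(R)$-separated subset of $F\cap\mathcal B(c,R)$. Put
$$N_F(R)=\max\big\{\min(P(c,R),P(c',R)):\ c,c'\in F,\ 4R<\|c-c'\|\le18R\big\},$$
with $N_F(R)=0$ if there is no such pair.

**Definition 3.** The set $F$ is *$d$-regular*, $d>0$, if there is $C_F\ge1$ with the following property. For all $c\in F$ and $0<s\le R\le1$, the largest $s$-separated subset of $F\cap\mathcal B(c,R)$ has between $C_F^{-1}(R/s)^d$ and $C_F(R/s)^d$ points.

Unless stated otherwise, constants $C$ depend only on $n,p,k,b$ and, in upper bounds on settling time, on $L$.

## 3. Observer Definition

The observer consists of tests and a search that schedules them.

**Tests.** The test of a candidate $\ell\in\Omega$ at resolution $\delta\in(0,1/2]$ has $n+1$ states:
$$\begin{aligned}
\dot{\hat w}&=\Lambda(\hat w+by)+Gg(t,\ell,y,u),\\
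\dot{\hat y}&=\hat w_1+b_1y+g_1(t,\ell,y,u)-e,\qquad e=(\hat y-y)/\delta,\\
\dot\zeta&=(|e|-2C_0\delta)_+.
\end{aligned}\tag{4}$$
It starts from zero at an integer time. The variable $\zeta$ is held at zero for a waiting time $t_w$ and then integrated for three time units. The resulting *score* is $\varpi=(1-\zeta/\delta^2)_+$. The numbers $C_0$ and $t_w$ are given by Lemma 7.

**Candidate lists.** The search has one stage for each $R\in\mathcal R$, in decreasing order. Stage $R$ uses $\delta=\beta(R)/(5C_0)$.

For $\gamma\in R\mathbb Z^p$, let $F_\gamma=F\cap\mathcal B(\gamma,9R)$. Choose $\ell_0^\gamma\in F_\gamma$ maximizing $P(\cdot,R)$. By Definition 2, every point $c'$ of
$$F'_\gamma=F_\gamma\setminus\mathcal B(\ell_0^\gamma,4R)$$
satisfies $P(c',R)\le N_F(R)$. The set $F'_\gamma$ is covered by at most $19^p$ balls of radius $R$ centered in it, and hence by at most $19^pN_F(R)$ balls of radius $\beta(R)$.

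Subdividing these balls gives points $\ell_1^\gamma,\dots,\ell_J^\gamma\in F$ such that every point of $F'_\gamma$ is within $\delta$ of one of them. Pad the lists with points of $F$ to a common length $1\le J\le1+CN_F(R)$. If $F_\gamma$ is empty, use any list in $F$.

**Search.** The functions $\varphi_\gamma(c)=\prod_i(1-|c_i-\gamma_i|/R)_+$ sum to one. Split the lattice into its $3^p$ classes modulo $3R\mathbb Z^p$. Within a class, the balls $\mathcal B(\gamma,R)$ are at distance at least $R$ from each other. For each class there are therefore continuous maps $\ell_j:\mathbb R^p\to\Omega$ equal to $\ell_j^\gamma$ on these balls.

The search has three registers $c,c',c''\in\mathbb R^p$. Its output is $\hat\lambda=c$, and initially $c\in\Omega$. A stage runs as follows.

1. Set $c'=0$.
2. For each class in turn:
   - set $c''=\ell_0(c)$;
   - test $\ell_1(c),\dots,\ell_J(c)$, and for each score $\varpi_j$ replace $c''$ by $(1-\varpi_j)c''+\varpi_j\ell_j(c)$;
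   - add $\sum_{\gamma\text{ in the class}}\varphi_\gamma(c)\,c''$ to $c'$.
3. Set $c=c'$.

For $q\ge q_0:=3p+n+1$, we run $\lfloor(q-3p)/(n+1)\rfloor$ tests in parallel. All updates are continuous and occur at prescribed integer times, so this is an observer of order at most $q$.

## 4. Main Result

There is a constant $L_0=L_0(n,p,k,b)$ for which the following two theorems hold.

**Theorem 1.** *Let $L\ge L_0$ and let $F$ be any feasible set. If $R\in\mathcal R$, $\varepsilon\le R$ and $1\le q\le\beta(R)^{-1/3}$, then*
$$T_F(q,\varepsilon)\ge\frac{N_F(R)}{40q}-1.$$

**Theorem 2.** *Let $L\ge L_0$ and $k>1$. Let $F$ be $d$-regular, put $\nu=d(k-1)$, and let $\vartheta(t)\to\infty$. There is a plant $g\in\mathcal G_L$, periodic in $t$, such that every observer (3), of any order, has an admissible experiment with*
$$\limsup_{t\to\infty}\ \vartheta(t)\,t^{1/\nu}\,\|\hat\lambda(t)-\lambda\|=\infty.$$

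For the upper bound, put $\tau(R)=1$ if $n=1$, and $\tau(R)=\ln(1/\beta(R))$ otherwise.

**Theorem 3.** *Let $F$ be any feasible set, $g\in\mathcal G_L$ and $q\ge q_0$. For every $\varepsilon\le1/2$, the observer of Section 3 has settling time at most*
$$C\sum_{R\in\mathcal R,\ R>\varepsilon/8}\tau(R)\Big(1+\frac{N_F(R)}q\Big).$$
*This remains true if (2) is assumed only for $\lambda',\lambda''\in F$.*

The last sentence covers systems that become identifiable only when the constraint is imposed.

**Corollary 4.** *Let $L\ge L_0$ and $q\ge q_0$.*

*(i) For every $F$ and fixed $q$,*
$$\limsup_{\varepsilon\to0}\frac{\ln(2+T_F(q,\varepsilon))}{\ln(1/\varepsilon)}=\limsup_{R\to0}\frac{\ln(2+N_F(R))}{\ln(1/R)}=:\nu_F.$$

*(ii) Let $F$ be $d$-regular, $k>1$ and $\nu=d(k-1)$. There is $C$, depending also on $C_F,d,\mu$, such that for small $\varepsilon$ and $q\le\varepsilon^{-k/3}/C$,*
$$\frac{\varepsilon^{-\nu}}{Cq}-1\le T_F(q,\varepsilon)\le C\tau(\varepsilon)\Big(\frac{\varepsilon^{-\nu}}q+\ln\frac1\varepsilon\Big).$$
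*The observer of Section 3 then has error $O(t^{-1/\nu})$ for $n=1$, and $O((\ln t/t)^{1/\nu})$ for $n>1$.*

The lower bounds rest on two lemmas. The first concerns continuous memory alone.

A *machine with $q$ registers* consists of an initial state in $\mathbb R^q$ and continuous maps $\Phi_m:\mathbb R^q\times[0,1]\to\mathbb R^q$, $m\in[S]$. It reads a word $a\in[0,1]^S$ by the updates $z\mapsto\Phi_m(z,a_m)$. Given sets $E_1,\dots,E_S\subset[N]$, we say that $a$ *isolates* $i\in[N]$ if

- $a_m=0$ whenever $i\in E_m$, and
- every $j\ne i$ belongs to some $E_m$ with $a_m=1$.

One should think of $a_m$ as the strength of evidence against the candidates in $E_m$.

**Lemma 5.** *Let $0<h\le1/2$, $1\le q\le h^{-1/3}$ and $2\le N\le h^{-2p}$. There are sets $E_1,\dots,E_S\subset[N]$, with $S\le Cqh^{-2/3}$, such that:*

*(a) every $i\in[N]$ has an isolating word;*

*(b) for every machine with at most $q$ registers there are a set $Z\subset[N]$, $|Z|\le40q$, and words $a^i$, $i\notin Z$, such that $a^i$ isolates $i$ and all these words lead to the same final state.*

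The second lemma realizes words as inputs of a plant. It uses a tree of depth one or of infinite depth. The nodes are sequences $\alpha=(j_1,\dots,j_l)$ with $j_i\in[N_i]$, the root being the empty sequence. Each node has a center $c_\alpha\in F$. The $N_l$ children of a node $\alpha$ of depth $l-1$ have $s_l$-separated centers in $\mathcal B(c_\alpha,R_l)$, where
$$R_1\le3,\qquad s_l\le\min(1,R_l),\qquad R_{l+1}\le s_l/16.\tag{5}$$
A branch determines a point of $F$, namely its last center or the limit of its centers. By (5), this point is within $s_l/8$ of the branch's center of depth $l$.

Each level $l$ carries a list $E^l_1,\dots,E^l_{S_l}\subset[N_l]$. Put $s_0=1$, $h_l=\beta(R_l)$ and
$$D_l=2^l\frac{\beta(s_{l-1})}{s_{l-1}}+\frac{h_l}{s_l}+4^lS_lh_l.$$

Within each unit period, level $l$ occupies the interval $I_l=[1-2^{1-l},1-2^{-l}]$. The second half of $I_l$ is divided into $S_l$ equal slots. Fix a smooth $\omega:[0,1]\to[0,1]$ that vanishes near the endpoints, equals one on $[1/3,2/3]$, and satisfies $|\omega'|\le4$. A word $a$ at level $l$ is applied by setting
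$$u=\rho_l\,a_m\,\omega(\bar t),\qquad\rho_l=4^{-l-1}/S_l,\tag{6}$$
in slot $m$, where $\bar t\in[0,1]$ is the rescaled time in that slot. Outside the slots, $u=0$.

**Lemma 6.** *Suppose that the tree has depth one, or that $D_l\to0$. There is a scalar $C^1$ function $\phi(t,\lambda,u)$, 1-periodic in $t$ and zero at integer $t$, such that $g=B\phi$ belongs to $\mathcal G_L$ for $L=C(1+\sup_lD_l)$ and the following holds.*

*Let $\lambda$ be the point of a branch $(j_l)$. If in every period the word at each level $l$ isolates $j_l$, then $(\lambda,0,u)$ is admissible and $y\equiv0$.*

When $y\equiv0$, an observer of order $q$ acts on the slots of a level as a machine with $q$ registers.

*Proof of Theorem 1.* We may assume $N_F(R)\ge1$. Put $h=\beta(R)$, and take $c,c'$ attaining the maximum in Definition 2. In each of $\mathcal B(c,R)$ and $\mathcal B(c',R)$, choose $N_F(R)$ feasible, $h$-separated points. The two groups are more than $2R$ apart.

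Let these points be the children of a root with center $c$, with $R_1=19R$ and $s_1=h$. Their number satisfies
$$N_1\le2(2R/h+1)^p\le h^{-2p}.$$
Lemma 5 gives a list of length $S_1\le C/h$. Hence $D_1\le C$, and Lemma 6 gives a plant in $\mathcal G_{L_0}$.

Fix an observer of order at most $q$. We maintain a set of surviving candidates, each with its own input, such that all these inputs produce the same observer state at the current integer time. Initially all candidates survive. In each period, the input is zero until the slots begin, so the state is still common at that moment. Apply Lemma 5(b) from this state. Delete $Z$, and give each remaining candidate $i$ the word $a^i$. The state is then common at the end of the period.

At time $t_*=\lceil N_F(R)/(40q)\rceil-1$, fewer than $N_F(R)$ candidates have been deleted. Each group therefore contains a survivor. Continue the inputs of these two survivors by Lemma 5(a). Both experiments are admissible, and they have the same estimate at $t_*$. In one of them the error exceeds $R\ge\varepsilon$. $\square$

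*Proof of Theorem 2.* **The plant.** Fix $\kappa\in(0,1/2]$ with $C_F^2(2\kappa)^d<1/2$. Given $R_l$, put
$$s_l=lh_l,\qquad N_l=\lceil C_F^{-1}(R_l/s_l)^d\rceil,\qquad t_l=\lfloor N_l/(80l)\rfloor.$$
Regularity supplies $N_l$ children for every node. At level $l$, use the list of Lemma 5 with $h=h_l$ and $q=l$, so that $S_l\le Clh_l^{-2/3}$.

Choose $R_1,R_2,\dots$ successively, each so small that (5) and the hypotheses of Lemma 5 hold, and that, with $t_0=0$,
$$s_l\le\kappa R_l,\qquad 4^lS_lh_l\le\frac1l,\qquad2^{l+1}\frac{\beta(s_l)}{s_l}\le\frac1{l+1},$$
$$t_l>t_{l-1},\qquad\vartheta(t_l)\,t_l^{1/\nu}R_l\ge l.\tag{7}$$
This is possible because $k>1$. In particular, as $R_l\to0$ with $l$ fixed, $t_l\to\infty$ and $t_l^{1/\nu}R_l$ tends to a positive limit. We obtain $D_l\le4/l$, so Lemma 6 gives a plant in $\mathcal G_{L_0}$. It does not depend on the observer.

**The experiment.** Fix an observer of order $q$. Choose the digits $j_l$, $l<q$, arbitrarily. A level $l\ge q$ stays *open* until time $t_l$, when its digit will be chosen. Until then it has a set $A_l$ of surviving digits, initially $[N_l]$. A branch *survives* if it has the digits already chosen and a surviving digit at each open level.

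Suppose that all surviving branches give the same observer state at the start of a period. Go through the levels in order.

- If $j_l$ has been chosen, apply a fixed word isolating $j_l$.
- If level $l$ is open, apply Lemma 5(b) from the current common state. Remove $Z$ from $A_l$, and assign $a^i$ to all branches whose $l$th digit is $i\in A_l$.

By induction, the state at the end of each $I_l$ is common to all branches that survive this period. Such branches exist, because an open level always has
$$|A_l|\ge N_l-40l\,t_l\ge N_l/2.$$
Their inputs are continuous, so their observer solutions extend to the end of the period. Letting $l\to\infty$ shows that the state is common there too.

At time $t_l$, $l\ge q$, the estimate $\hat\lambda(t_l)$ is thus the same for all surviving branches, and $\alpha=(j_1,\dots,j_{l-1})$ has been chosen. If a ball of radius $\kappa R_l$ contains a child of $\alpha$, it lies in the ball of radius $2\kappa R_l$ about that child. It therefore contains at most
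$$C_F(2\kappa R_l/s_l)^d<N_l/2$$
children. So we can choose $j_l\in A_l$ with $\|c_{\alpha j_l}-\hat\lambda(t_l)\|>\kappa R_l$.

The resulting branch survives forever. Its point $\lambda$ and its input form an admissible experiment by Lemma 6. For all $l\ge q$,
$$\|\hat\lambda(t_l)-\lambda\|\ge\kappa R_l-s_l/8\ge\kappa R_l/2.$$
Now (7) proves the theorem. $\square$

*Remark.* The plants in these proofs can also be given a linearly entering parameter, by adding $B\theta$ with true value $\theta=0$. The regressor of Tyukin et al. (2014) is then identically one, and $\eta$ acquires the term $\theta'-\theta''$. Since $\phi$ vanishes at integer times, the maximum in (2) is at least $\max(|\theta'-\theta''|,\beta(\|\lambda'-\lambda''\|)/2)$. Both excitation hypotheses of their theorem therefore hold.

*Proof of Theorem 3.* We use the following property of the tests.

**Lemma 7.** *There are a constant $C_0\ge1$ and an integer waiting time $t_w$, with $t_w=1$ for $n=1$ and $t_w\le C\ln(1/\delta)$ otherwise, such that in every admissible experiment and for every $\ell\in F$,*
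$$\|\ell-\lambda\|\le\delta\ \Rightarrow\ \varpi=1,\qquad\quad\beta(\|\ell-\lambda\|)\ge5C_0\delta\ \Rightarrow\ \varpi=0.$$
*Condition (2) is needed only for the pair $\ell,\lambda$.*

Suppose that $\|c-\lambda\|\le8R$ at the start of stage $R$. This holds at the first stage. If $\varphi_\gamma(c)>0$, then $\lambda\in F_\gamma$, and the class of $\gamma$ tests the list $\ell_j^\gamma$.

By Lemma 7, a candidate with positive score is within $R$ of $\lambda$. Hence, once $c''$ is in the convex set $\mathcal B(\lambda,4R)$, it stays there. If $\lambda\notin F'_\gamma$, it starts there. Otherwise some candidate has score one and puts it there.

The new value of $c$ is a convex combination of these values of $c''$, so its error is at most $4R$. This is the hypothesis for the next stage. Stage $R$ lasts at most $C\tau(R)(1+N_F(R)/q)$, and the first stage with $4R\le\varepsilon$ has $R>\varepsilon/8$. $\square$

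*Proof of Corollary 4.* Part (i) follows from Theorem 1 with $\varepsilon=R$ and from Theorem 3.

In (ii), regularity gives two feasible points at a distance between $8\varepsilon$ and $C\varepsilon$. Choose $R\in\mathcal R$ such that this distance lies in $(4R,8R]$. Then $\varepsilon\le R\le C\varepsilon$ and $N_F(R)\ge C_F^{-1}(R/\beta(R))^d$, so Theorem 1 gives the lower bound.

For all $R$ we have $N_F(R)\le C_F(R/\beta(R))^d$. Summing in Theorem 3 gives the upper bound. The observer does not depend on $\varepsilon$, so inverting this bound gives the rates. $\square$

## 5. Examples

Throughout this section, $L\ge L_0$, $k>1$, and $q\ge q_0$ is fixed.

**Equality constraints.** A compact $d$-dimensional $C^1$ submanifold, $d\ge1$, is $d$-regular. Passing from $\Omega$ to such a set lowers the exponent from $p(k-1)$ to $d(k-1)$. Each independent equality is thus worth exactly $k-1$ in the exponent.

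The observer of Tyukin et al. (2014) does not in general realize this gain. With its search gains fixed, its estimate moves at bounded speed along a curve that does not depend on $\pi$. By time $T$, it has come within $\varepsilon$ of a set of volume $O((T+\varepsilon)\varepsilon^{p-1})$. For $p\ge2$, half of the cube therefore requires time of order at least $\varepsilon^{-(p-1)}$, whichever constraint is supplied. In comparison, if $F$ is a segment, $k=2$ and $n=1$, Theorem 3 gives $O(1/\varepsilon)$ for every $p$.

**Inequality constraints.** Strict inequalities, of the kind used in the example of Tyukin et al. (2014), leave a feasible set with interior whenever they are consistent. For such a set and small $R$,
$$N_F(R)\ge(R/\beta(R))^p,\qquad N_\Omega(R)\le(3R/\beta(R))^p.\tag{8}$$
Hence $\nu_F=\nu_\Omega$. For $n=1$, Theorems 1 and 3 even give $T_\Omega(q,\varepsilon)\le CT_F(q,\varepsilon)$ for all sufficiently small $\varepsilon$, with $C$ independent of $F$.

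**A countable set that is as hard as the cube.** The compact set
$$F=\bigcup_{R\in\mathcal R}\big(\beta(R)\mathbb Z^p\cap[0,8R]^p\big)$$
accumulates only at the origin. Taking $c=0$, and a grid point $c'$ on the first axis at distance in $(4R,5R]$, shows that (8) still holds. This constraint does not lower the worst-case exponent either.

**Why Definition 2 uses two balls.** Let $p=1$, $\beta(s)=s^3$ and $r_j=2^{-4^j}$. Put
$$K_j=\{r_j+ir_j^3:\ i=0,\dots,1/r_j\},\qquad F=\{0\}\cup\bigcup_{j\ge1}K_j.$$
A pair $c,c'$ in one cluster $K_j$ requires $R<r_j^2/4$ and contributes at most $2R/r_j^3+1=O(R^{-1/2})$ to $N_F(R)$. This order is attained at $R=r_j^2/8$. Every other pair contributes $O(1)$, through the ball about its smaller point. Thus $\nu_F=1/2$, although $P(r_j,r_j)\ge1/r_j$.

Now let $F'=F\cup\bigcup_j(K_j+5r_j)$. Then $N_{F'}(r_j)\ge1/r_j$, so $\nu_{F'}\ge1$. The covering numbers of $F$ and $F'$ agree up to a constant factor at all scales. Metric entropy therefore does not determine the value of a constraint.

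## 6. Conclusion

Under power-law excitation, $N_F$ determines the exponent of the best worst-case settling time of continuous observers of fixed order $q\ge3p+n+1$. For $d$-regular sets and $k>1$, the rate exponent $1/(d(k-1))$ cannot be improved even if the constants may depend on the trajectory.

The lower bounds use specially constructed plants and inputs, and particular models may admit much faster observers. They do not cover randomized observers or state-dependent switching of the dynamics. We do not claim that the range of orders in Theorem 1 is the largest possible.

## Appendix

*Proof of Lemma 5.* We use two classical theorems.

- **Borsuk–Ulam.** A continuous map from the sphere $\mathbb S^q$ to $\mathbb R^q$ takes the same value at some pair of antipodal points.
- **Topological Tverberg** (Bárány et al., 1981). Let $r$ be prime. A continuous map from a simplex of dimension at least $(r-1)(q+1)$ to $\mathbb R^q$ takes the same value at $r$ points lying in pairwise disjoint faces.

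The first has the following consequence, by the parametrization used for the Hobby–Rice theorem (Pinkus, 1976).

($*$) *For every continuous $\Phi:[-1,1]^{2q}\to\mathbb R^q$ there is $w$ with $\Phi(w)=\Phi(-w)$ and with at least $q$ entries of modulus one.*

Indeed, for $\xi\in\mathbb S^q$, cut $[0,2q]$ into consecutive pieces of lengths $2q\xi_0^2,\dots,2q\xi_q^2$, and give the $i$th piece the sign of $\xi_i$. Let $w_m(\xi)$ be the integral of this sign function over $[m-1,m]$. The map $w(\xi)$ is continuous and odd, and at most $q$ of the unit intervals contain a cut in their interior. Apply Borsuk–Ulam to $\Phi(w(\xi))$.

The list of sets has two parts. The first will rule out all wrong candidates outside a small set $Z$, and the second will rule out $Z$.

**The first part.** Let $K=\lceil16\ln N\rceil$. For $l\in[K]$ and $j\in[N]$, choose labels $m_l(j)\in[2q]$ and $\epsilon_l(j)\in\{\pm1\}$ independently and uniformly. Given vectors $w^1,\dots,w^K\in[-1,1]^{2q}$, each with at least $q$ entries of modulus one, put
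$$o_l(j)=\epsilon_l(j)\operatorname{sgn}w^l_{m_l(j)},\qquad\operatorname{sgn}0=1.$$
Call an ordered pair $(i,j)$, $i\ne j$, *resolved* if for some $l$
$$|w^l_{m_l(j)}|=1\quad\text{and}\quad o_l(i)\ne o_l(j).$$

This notion depends on the vectors only through their signs and the positions of their entries of modulus one. There are at most $16^{qK}$ such patterns. For a fixed pattern, each $l$ resolves a given pair with probability at least $1/4$, independently over $l$ and over disjoint pairs. The probability that some pattern leaves $20q$ disjoint pairs unresolved is therefore at most
$$16^{qK}N^{40q}(3/4)^{20qK}\le\exp\big(qK(\ln16+2.5-20\ln\tfrac43)\big)<1.$$
Fix labels for which this does not happen. The first part consists of $K$ blocks, and block $l$ lists the $4q$ sets
$$\{j:m_l(j)=m,\ \epsilon_l(j)=\epsilon\},\qquad(m,\epsilon)\in[2q]\times\{\pm1\}.$$

**The second part.** Here we use the polynomial construction of Kautz and Singleton (1964). Let $r$ be the least prime with $r\ge6p$. By Bertrand's postulate there is a prime $Q\in[2rh^{-1/3},4rh^{-1/3}]$. Then $Q^r\ge N$ and $Q-1\ge(r-1)(q+1)$.

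Assign to the candidates $j$ distinct polynomials $f_j$ of degree less than $r$ over $\mathbb F_Q$. The second part consists of $40q$ identical blocks, each listing the $Q^2$ sets
$$E(\xi,\xi')=\{j:f_j(\xi)=\xi'\},\qquad\xi,\xi'\in\mathbb F_Q.$$
The total length is $S=4qK+40qQ^2\le Cqh^{-2/3}$.

Distinct polynomials agree at no more than $r-1<Q$ points. Hence the word equal to one on the sets that omit $i$, and to zero on the others, isolates $i$. This proves (a).

**Words for the first part.** Fix a machine. For $w\in[-1,1]^{2q}$, let $a(w)$ be the block word with entries $(\epsilon w_m)_+$. Starting from the common state before block $l$, statement ($*$) gives $w^l$ such that $a(w^l)$ and $a(-w^l)$ lead to the same state.

Give candidate $i$ the word $a(-o_l(i)w^l)$. Its entry at the unique set of this block containing $j$ is
$$\big(-o_l(i)\,o_l(j)\,|w^l_{m_l(j)}|\big)_+.$$
This is zero for $j=i$. If $(i,j)$ is resolved, it equals one for some $l$.

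Let $Z$ be the union of a maximal family of disjoint unresolved pairs. Then $|Z|<40q$, and all pairs outside $Z$ are resolved.

**Words for the second part.** Devote one block to each $j\in Z$, and put zeros in the unused blocks. In the block of $j$, use only the $Q$ sets $E(\xi,f_j(\xi))$. Map a probability vector on these positions to a word by dividing it by its largest entry.

The state after the block is then a continuous function on a simplex of dimension $Q-1$. The topological Tverberg theorem gives $r$ words with disjoint supports that lead to the same state. Each has an entry equal to one, at a set containing $j$. A candidate $i\notin Z$ lies in at most $r-1$ of the $Q$ sets, so one of these words vanishes on all sets containing $i$. Give that word to $i$.

The state is common after every block, and the complete word of each $i\notin Z$ isolates $i$. This proves (b). $\square$

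*Proof of Lemma 6.* **Construction.** For a node $\alpha$ of depth $l\ge1$, put $U_\alpha=\mathcal B(c_\alpha,s_l/4)$. Choose smooth functions with values in $[0,1]$ and gradients at most $C/s_l$ such that

- $\chi_\alpha=1$ on $U_\alpha$, and $\chi_\alpha=0$ outside $\mathcal B(c_\alpha,s_l/3)$;
- $\chi^\circ_\alpha=1$ on $\mathcal B(c_\alpha,s_l/8)$, and $\chi^\circ_\alpha=0$ outside $U_\alpha$.

For the root, put $U_\alpha=\mathbb R^p$ and $\chi_\alpha=1$. By (5), the functions of the children of a node of depth $l\ge1$ are supported in $\mathcal B(c_\alpha,s_l/8)$. Hence distinct nodes of the same depth have disjoint supports. For a tree of depth one, add a final level $2$ with $h_2=0$, no children and no slots.

Let $V:\mathbb R^p\to\mathbb R^p$ apply $s\mapsto\beta(|s|)\operatorname{sgn}s$ to each coordinate. This map is $C^1$, and by convexity of $\beta$,
$$\|V(\xi)-V(\xi')\|\ge2^{1-k}\beta(\|\xi-\xi'\|).\tag{9}$$
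For $\alpha$ of depth $l-1$, let $W_\alpha(\lambda)=(h_l,V(\lambda-c_\alpha))\in\mathbb R^{p+1}$. Summing over these $\alpha$, define
$$\Gamma_{l,0}=\sum_\alpha\Big(\chi_\alpha-\sum_j\chi^\circ_{\alpha j}\Big)W_\alpha,\qquad\Gamma_{l,m}=\sum_\alpha\sum_{j\in E^l_m}\chi_{\alpha j}W_\alpha.$$

Choose a smooth curve $\sigma:[0,1]\to\mathbb R^{p+1}$, supported in $[1/3,2/3]$ and passing through every standard basis vector. Choose a smooth, compactly supported $\psi$ with $\psi(0)=0$ and $\psi(1)=1$. With $\bar t$ the rescaled time in the interval concerned, set
$$\phi=\begin{cases}4^k\,\sigma(\bar t)^T\Gamma_{l,0}(\lambda)&\text{on the first half of }I_l,\\[2pt]4^k\,\psi(u/\rho_l)\,\sigma(\bar t)^T\Gamma_{l,m}(\lambda)&\text{in slot }m\text{ of }I_l.\end{cases}$$
Put $\phi=0$ elsewhere in $[0,1]$, and extend it periodically.

**Regularity.** On the supports of the children of $\alpha$ we have $\|\lambda-c_\alpha\|\le2R_l$, so
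$$\|W_\alpha\|\le2^kh_l.\tag{10}$$
It follows that $\|\Gamma_{l,0}\|\le C\beta(s_{l-1})$ and $\|\Gamma_{l,m}\|\le Ch_l$ for $m\ge1$. The gradients of these maps are at most $C(\beta(s_{l-1})/s_{l-1}+h_l/s_l)$. These bounds hold on $\Omega$ for $l=1$, and on $\mathbb R^p$ for $l\ge2$.

A slot has length $2^{-l-1}/S_l$, and $1/\rho_l=4^{l+1}S_l$. Thus $\phi$ and its first derivatives are at most $CD_l$ on $I_l$, and at most $C$ on the added final level. If $D_l\to0$, they tend to zero uniformly as $t\uparrow1$. In both cases $\phi\in C^1$, with the stated bound.

Similarly, (6) gives $|u|\le\rho_l$ and $|\dot u|\le2^{1-l}$ on $I_l$. So $u\in C^1$ and $|u|,|\dot u|\le1$.

**The output.** Let $\lambda$ be the point of the branch. At each of its nodes of positive depth, $\chi_\alpha(\lambda)=\chi_\alpha^\circ(\lambda)=1$, so $\Gamma_{l,0}(\lambda)=0$. On the added final level, the same equality follows from $W_\alpha(c_\alpha)=0$.

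In slot $m$, either $j_l\notin E^l_m$ and $\Gamma_{l,m}(\lambda)=0$, or $j_l\in E^l_m$ and $u=0$. Hence $\phi(t,\lambda,u(t))\equiv0$, and $x\equiv0$.

**Excitation.** Since $GB=0$, we have $\eta=\phi(t,\lambda',u)-\phi(t,\lambda'',u)$. Fix a period and $\lambda'\ne\lambda''$ in $\Omega$. Let $\alpha$ be the deepest node for which $U_\alpha$ contains both points, and let its depth be $l-1$. Exchanging the points if necessary, we are in one of two cases.

1. The point $\lambda'$ lies in no $U_{\alpha j}$. Take $\Gamma=\Gamma_{l,0}$.
2. The points lie in $U_{\alpha j'}$ and $U_{\alpha j''}$, respectively, with $j'\ne j''$ and $j'\ne j_l$. Since the word isolates $j_l$, there is $m$ with $j'\in E^l_m$ and $a_m=1$. Take $\Gamma=\Gamma_{l,m}$.

In both cases $\Gamma=\varrho W_\alpha$ on $U_\alpha$, where $0\le\varrho\le1$ and $\varrho(\lambda')=1$. Moreover, either $\varrho(\lambda'')=1$ or (10) holds at $\lambda''$.

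Put $\Delta=\|\Gamma(\lambda')-\Gamma(\lambda'')\|$. The first coordinate gives $(1-\varrho(\lambda''))h_l\le\Delta$. Therefore
$$\|W_\alpha(\lambda')-W_\alpha(\lambda'')\|\le\Delta+(1-\varrho(\lambda''))\|W_\alpha(\lambda'')\|\le(1+2^k)\Delta.$$
By (9), $4^k\Delta\ge\beta(\|\lambda'-\lambda''\|)$. The curve $\sigma$ selects each coordinate in turn, so $|\eta|$ attains the value $4^k\Delta$ during the period. Every interval of length two contains a whole period, which proves (2). $\square$

*Proof of Lemma 7.* The variable $w=Gx$ satisfies
$$\dot w=\Lambda(w+by)+Gg(t,\lambda,y,u),\qquad\dot y=w_1+b_1y+g_1(t,\lambda,y,u).$$
Let $\eta$, $v$ and $\Delta g$ refer to the pair $\ell,\lambda$. Since $\Lambda$ is Hurwitz, $g\in\mathcal G_L$ and the experiment is admissible, we have $|\eta|\le C\|\ell-\lambda\|$ and $|\dot\eta|\le C$.

By (4),
$$\delta\dot e=-e+\tilde\eta,\qquad\tilde\eta=\hat w_1-w_1+\Delta g_1.$$
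The vector $\hat w-w-v$ solves the homogeneous equation with matrix $\Lambda$, and it is bounded by $C$ at the starting time $t_0$ of the test. Hence $\tilde\eta-\eta$ decays exponentially, and $|\dot{\tilde\eta}|\le C$. For $n=1$, $\tilde\eta=\eta$.

Also $|e(t_0)|\le1/\delta$, so for $t\ge t_0+1$,
$$|e-\tilde\eta|\le(C/\delta)\exp(-(t-t_0)/\delta)+C\delta\le C\delta.$$
We can therefore choose $t_w$ as stated and $C_0\ge1$ such that, after the waiting time,
$$|e-\eta|\le C_0\delta,\qquad|\eta|\le C_0\|\ell-\lambda\|,\qquad|\dot\eta|\le C_0.$$

If $\|\ell-\lambda\|\le\delta$, then $|e|\le2C_0\delta$. Thus $\zeta=0$ and $\varpi=1$.

If $\beta(\|\ell-\lambda\|)\ge5C_0\delta$, then (2) gives a time $t'$ in the first two units of integration with $|\eta(t')|\ge5C_0\delta$. On $[t',t'+\delta]$ we then have $|e|\ge3C_0\delta$. Thus $\zeta\ge\delta^2$ and $\varpi=0$. $\square$
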